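\documentclass[a4paper,10pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Hf}{\mathsf{H}}
\newcommand{\WF}{\mathrm{WF}'}
\newcommand{\Ell}{\mathrm{ell}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Cooled L\'evy Flights:\\ Asymptotics to All Orders and the Best Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L$ be an isotropic stable process of index $\alpha\in(0,2)$, and let
$dZ=-\nabla U(Z)\,dt+\sigma(t)\,dL$. The smooth multi-well potential $U$ has non-degenerate
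critical points. It is either one-dimensional with regular superquadratic growth, or a Morse--Smale
potential on $\R^d$ equal to a multiple of $|x|^2$ outside a ball. For $d=1$ and
$\sigma(t)=(\lambda+t)^{-\theta}$, $0<\theta<1/\alpha$, the law of $Z(t)$ is known to converge to a
measure $\pi$ on the local minima. For these schedules and both classes of potentials we expand
$\E f(Z(t))$ to all orders, where $f\in C_b^\infty$ or $f$ is the indicator of a well. The exact
rate of convergence is $t^{-\alpha\theta}$. Convergence persists at the critical value
$\theta=1/\alpha$. For $\sigma(t)^\alpha=\kappa/(\lambda+t)$ its rate is $1/t$ if $\kappa$ exceeds
the inverse spectral gap of the limiting Markov chain, and no bounded deterministic schedule
achieves $o(1/t)$ for all initial data. We also characterise the bounded deterministic schedules
that give convergence to $\pi$ for all initial data.
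\end{abstract}

\section{Introduction}

This paper is about the speed at which a cooled L\'evy particle in a multi-well potential approaches
its limiting law. The question comes from simulated annealing. A gradient flow perturbed by Brownian
noise finds the global minimum of the potential if the temperature decreases at a sufficiently slow
logarithmic rate \cite{CHS87,HKS89}. For the Metropolis chain on a finite set, Hajek \cite{Haj88}
found the exact condition on a decreasing schedule. Szu and Hartley \cite{SH87} proposed
heavy-tailed jumps as a way of cooling faster.

Pavlyukevich \cite{Pav07} studied the continuous-time model
\begin{equation}
\label{eq:Z}
dZ(t)=-\nabla U(Z(t))\,dt+\sigma(t)\,dL(t)
\end{equation}
on the line, with a symmetric $\alpha$-stable process $L$ and $\sigma(t)=(\lambda+t)^{-\theta}$; the
proofs are in \cite{Pav08}. His main theorem says that for $\theta<1/\alpha$ the law of $Z(t)$
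converges weakly to the invariant law $\pi$ of a Markov chain on the local minima. For
$\theta>1/\alpha$ the particle is trapped. The theorem has no error bound and leaves out
$\theta=1/\alpha$.

The Markov chain was found, for constant small noise, by Imkeller and Pavlyukevich \cite{IP08}. It
was later obtained in higher dimensions by H\"ogele and Pavlyukevich \cite{HP14}, and for
heavy-tailed stochastic gradient descent, with or without truncation, by Wang and Rhee
\cite{WR23,WR25}. These are limit theorems of leading order. Burghoff and Pavlyukevich \cite{BP15}
gave estimates with errors of order $\sigma^\alpha$ for a discretisation on a fixed finite grid that
avoids the maxima of $U$. Qiao and Duan \cite{QD12} applied perturbation methods to escape
probabilities at constant temperature. We know of no earlier determination of the rate of
convergence in \eqref{eq:Z}.

Our main result, Theorem~\ref{th:slow}, replaces the limit in the slow cooling theorem of
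\cite{Pav07} by a complete asymptotic expansion. We then treat the critical regime, and show that it
attains the best order of convergence among all bounded deterministic schedules. On the line we
assume what \cite{Pav07} assumes, together with a condition on the higher derivatives of $U$ at
infinity that is automatic for polynomials. In $\R^d$ we allow any Morse--Smale potential that is a
multiple of $|x|^2$ outside a ball.

The usual pathwise method splits $L$ into small and big jumps and discards the paths that land near
the boundary of a well. This is too costly here. The layer in which the noise decides the next well
has width of order $\sigma$, which for $\alpha>1$ already exceeds the first correction
$\sigma^\alpha$. We prove instead that the law of $Z(t)$ is smooth across these boundaries,
uniformly in time and temperature. It can therefore be tested against the increasingly singular
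distributions that perturbation theory produces.

Several ideas are borrowed. The microlocal treatment of hyperbolic flows follows Faure and
Sj\"ostrand \cite{FS11} and, for Morse--Smale gradient flows, Dang and Rivi\`ere \cite{DR16}. Our
Lemma~\ref{l:X}(ii) is a counterpart on $\R^d$ of a result of \cite{DR16} on compact manifolds.
Estimates uniform in a vanishing Brownian viscosity were proved for Anosov flows by Dyatlov and
Zworski \cite{DZ14}. Lemma~\ref{l:reg} adapts H\"ormander's propagation estimate and Melrose's
radial estimate, as presented in \cite[Appendix E]{DZ19}, to a non-local viscosity with an arbitrary
time dependence. The quadratic form of Lemma~\ref{l:G} goes back to Ma\~n\'e \cite{Man77} and
Lewowicz \cite{Lew80}. The final induction is of the kind used for finite Markov chains with two
time scales \cite{YZ98}.

\section{Object of study and results}

\subsection{L\'evy flights}

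Let $L$ be the symmetric pure-jump L\'evy process in $\R^d$ with jump measure
$\nu(dy)=|y|^{-d-\alpha}dy$, $0<\alpha<2$. Its generator
\[
Jf(x)=\frac12\int\big(f(x+y)+f(x-y)-2f(x)\big)\,\nu(dy)
\]
is the Fourier multiplier $-c_\alpha|\xi|^\alpha$, with $c_\alpha>0$.

A \emph{schedule} is a bounded, measurable, deterministic function $\sigma\geq0$ on $[0,\infty)$.
We put
\[
a(t)=\sigma(t)^\alpha,\qquad A(t)=\int_0^ta(u)\,du,
\]
and let $\bar a$ be an upper bound for $a$. With $b=-\nabla U$, the generator of \eqref{eq:Z} at time
$t$ is $b\cdot\nabla+a(t)J$. We write $\Pb_{s,z}$ for the law of the solution with $Z(s)=z$.

\subsection{External potential}

Throughout the paper $U\in C^\infty(\R^d)$ has only non-degenerate critical points, and its local
minima are $m_1,\dots,m_n$, $n\geq2$. We assume that one of the following holds for some $R>0$.
\begin{itemize}
\item[(A)] $d=1$, and for $|x|\geq R$ we have $xU'(x)>|x|^{2+c}$ with some $c>0$, $U''(x)>0$, and
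$|U^{(k)}(x)|\leq C_kU''(x)$ for all $k\geq3$.
\item[(B)] $d\geq1$, $U(x)=\omega|x|^2/2$ for $|x|\geq R$ with some $\omega>0$, and the stable and
unstable manifolds of the critical points intersect transversally (the Morse--Smale condition).
\end{itemize}
Polynomials of even degree at least $4$ with positive leading coefficient satisfy (A). On the line
transversality is automatic. In both cases \eqref{eq:Z} has a unique non-exploding solution.

Let $\varphi_t$ be the flow of $b$. The \emph{well} $\Omega_i$ is the domain of attraction of $m_i$,
and $\I_i$ is its indicator. The wells cover $\R^d$ up to a null set. Let $B_i\subset\Omega_i$ be a
sufficiently small closed ball around $m_i$; it is forward invariant.

An \emph{observable} is a linear combination of $\I_1,\dots,\I_n$ and a function in $C_b^\infty$,
the space of smooth functions that are bounded together with all their derivatives. We write
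\[
\mathbf f=(f(m_1),\dots,f(m_n))^T,\qquad \Pi f=\sum_if(m_i)\I_i,\qquad
P_\tau f=f\circ\varphi_\tau,\qquad S_\tau=P_\tau-\Pi .
\]

\subsection{Small temperature}

The limiting chain has the generator $Q=(q_{ij})$, $q_{ij}=J\I_j(m_i)$. Thus
$q_{ij}=\nu(\Omega_j-m_i)>0$ for $i\neq j$, and the rows sum to zero. For $d=1$ this is the matrix of
\cite{Pav07}. Let the row vector $\pi$ be its invariant law, $\pi(f)=\sum_i\pi_if(m_i)$, and let
\[
\gamma=\min\{-\mathrm{Re}\,\zeta:\ \zeta\neq0\text{ is an eigenvalue of }Q\}>0 .
\]
Matrices act on row vectors from the right. Inverses such as $Q^{-1}$ are taken on the space
$\R^n_0$ of row vectors with zero sum.

\begin{theorem}[small temperature, transitions]
\label{th:T}
There is $C=C(U,\alpha)$ such that for every schedule with $\sigma\leq\varepsilon\leq1$, all $i,j$
and all $z\in B_i$,
\[
\sup_{t\geq0}\big|\Pb_{0,z}(Z(t)\in\Omega_j)-(e^{A(t)Q})_{ij}\big|\leq C\varepsilon^\alpha .
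\]
\end{theorem}

\subsection{Decreasing temperature}

The first correction to $\pi$ is expressed through
\begin{equation}
\label{eq:Gamma}
\Gamma(g)=\int_0^\infty\pi(JS_\tau g)\,d\tau,\qquad
v=\big(\Gamma(J\I_1),\dots,\Gamma(J\I_n)\big)\in\R_0^n .
\end{equation}
Here $J\I_j$ is understood as a distribution. Lemma~\ref{l:X} shows that the integrands are well
defined and decay exponentially.

\begin{theorem}[slow cooling, complete expansion]
\label{th:slow}
Let $\sigma(t)=(\lambda+t)^{-\theta}$ with $\lambda>0$ and $\beta=\alpha\theta\in(0,1)$, and let
$\mathcal E=\{k\beta+l(1-\beta):\ k\geq1,\ l\geq0\text{ integers}\}$. There are linear functionals
$c_\eta$, $\eta\in\mathcal E$, independent of $\lambda$ and $z$, such that for every observable $f$,
every $z\in\R^d$ and every $N>0$,
\[
\E_{0,z}f(Z(t))=\pi(f)+\sum_{\eta\in\mathcal E,\ \eta<N}\frac{c_\eta(f)}{(\lambda+t)^\eta}
+\Oh(t^{-N}),\qquad t\to\infty .
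\]
The first coefficient is
\begin{equation}
\label{eq:c1}
c_\beta(f)=\Gamma(f)-vQ^{-1}\mathbf f .
\end{equation}
It is positive if $f\in C_b^\infty$ is non-negative, vanishes at the minima and is not identically
zero. Hence the rate $t^{-\alpha\theta}$ is exact.
\end{theorem}

The proof gives a recursion for all the coefficients. At $\theta=1/\alpha$ the rate depends on the
constant in front of the schedule.

\begin{theorem}[critical cooling, convergence]
\label{th:crit}
Let $\sigma(t)^\alpha=\kappa/(\lambda+t)$ with $\kappa,\lambda>0$. Let $f$ be an observable and
$z\in\R^d$.
\begin{itemize}
\item[(i)] $\E_{0,z}f(Z(t))=\pi(f)+\Oh(t^{-\eta})$ for every $\eta<\min(1,\kappa\gamma)$.
\item[(ii)] If $\kappa\gamma>1$, then
\[
\lim_{t\to\infty}t\,\big(\E_{0,z}f(Z(t))-\pi(f)\big)
=\kappa\big(\Gamma(f)-v(Q+\kappa^{-1})^{-1}\mathbf f\big).
\]
\item[(iii)] If $\kappa\gamma<1$ and $\lambda$ is large enough, then for some $i$
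\[
\liminf_{t\to\infty}t^{\kappa\gamma}\max_j\big|\Pb_{0,m_i}(Z(t)\in\Omega_j)-\pi_j\big|>0 .
\]
\end{itemize}
\end{theorem}

\begin{theorem}[arbitrary cooling, criterion and best rate]
\label{th:all}
Let $\sigma$ be any schedule.
\begin{itemize}
\item[(i)] The law of $Z(t)$ converges weakly to $\sum_i\pi_i\delta_{m_i}$ under every $\Pb_{s,z}$
if and only if
\[
\lim_{t\to\infty}\int_t^{t+1}\sigma(u)^\alpha du=0\qquad\text{and}\qquad
\int_0^\infty\sigma(u)^\alpha du=\infty .
\]
\item[(ii)] There are $s\geq0$, $i$ and $f\in C_b^\infty$ such that
$\limsup_{t\to\infty}t\,|\E_{s,m_i}f(Z(t))-\pi(f)|>0$.
\end{itemize}
\end{theorem}

So the order $1/t$ in Theorem~\ref{th:crit}(ii) cannot be improved by any schedule.
Section~\ref{s:reg} contains the regularity estimate. The theorems are proved in
Sections~\ref{s:tr}--\ref{s:crit}, in the order stated.

\section{Regularity of the annealed process}
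\label{s:reg}

Below, $C$ and $c$ are positive constants that may change from line to line, $\|\cdot\|_r$ is the
norm of the Sobolev space $H^r(\R^d)$, and $\la x\ra=(1+|x|^2)^{1/2}$.

\subsection{The deterministic flow}

For $\psi\in C_c^\infty$ let $\psi_t$ be the density of the image of $\psi\,dx$ under $\varphi_t$,
so that $\la P_tg,\psi\ra=\la g,\psi_t\ra$. Put $\psi_\infty=\sum_i\delta_{m_i}\int_{\Omega_i}\psi$.

\begin{lemma}
\label{l:vol}
There is $c_0>0$ such that $\|\psi_t-\psi_\infty\|_{-d-1}=\Oh(e^{-c_0t})$ for all
$\psi\in C_c^\infty$.
\end{lemma}

\begin{proof}
The ball $\{|x|\leq R\}$ absorbs compact sets in finite time, so we consider only trajectories that
start in it. Surround the critical points by small disjoint closed balls. Those around the minima
are contracted exponentially. Since $H^{d+1}\subset C_b^1$, it suffices to show that the points which
have entered none of the balls around the minima by time $t$ have volume $\Oh(e^{-ct})$.

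Take the ball around a critical point that is not a minimum. Split the difference of two
trajectories in it as $h=h_u+h_s$, along the unstable and stable eigenspaces. Then
$q=|h_u|^2-|h_s|^2$ satisfies $\dot q\geq c|h|^2\geq cq$. So the set of points that stay in the ball
for a time $\ell$ meets each translate of the unstable space in a set of diameter $\Oh(e^{-c\ell})$,
and has volume $\Oh(e^{-c\ell})$. Hence the initial points whose trajectories lie in this ball
throughout $[k,Mk]$ have volume at most $Ce^{Ck-c(M-1)k}\leq Ce^{-k}$, if the integer $M$ is large.

If a trajectory is outside all the balls at some moment of $[l,l+1]$, then $U$ drops by at least $c$
during this interval. This happens for at most $k_0$ integers $l$, with $k_0$ independent of the
trajectory. Put $k=\lfloor tM^{-k_0-1}\rfloor$. Every trajectory stays in a single ball throughout
one of the intervals $[M^jk,M^{j+1}k]\subset[0,t]$, $0\leq j\leq k_0$. The bound follows.
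\end{proof}

We lift the flow to pairs $(x,\xi)$, $\xi\neq0$:
\[
\Phi_t(x,\xi)=(\varphi_t(x),\xi(t)),\qquad \xi(t)=\big(\varphi_t'(x)^T\big)^{-1}\xi .
\]
Let $\Hf$ be the derivative along $\Phi_t$. Let $\Lambda=\bigcap_{t\geq0}\varphi_t(\{|x|\leq R\})$.
This compact invariant set consists of the points with bounded backward trajectory.

\begin{lemma}
\label{l:G}
There is $\chi\in C_c^\infty$, non-negative and equal to $1$ near $\Lambda$, such that
$b\cdot\nabla\chi\geq0$ and the set $\Theta=\{\chi>0\}$ satisfies
$\varphi_t(\overline\Theta)\subset\Theta$ for $t>0$. It can be chosen so that for $x$ near
$\overline\Theta$ there is a smooth function $G(x,\xi)$, quadratic in $\xi$ and positive definite at
the minima, with $\Hf G\geq|\xi|^2$.
\end{lemma}

\begin{proof}
Let $x\in\Lambda$. If $\xi(t)$ is bounded for $t\geq0$, the identity
$\xi\cdot h=\xi(t)\cdot\varphi_t'(x)h$ shows that $\xi$ is orthogonal to the stable manifold through
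$x$. The same holds for $t\leq0$ and the unstable manifold. By transversality, $\xi(t)$ is unbounded
on $\R$ whenever $\xi\neq0$.

By compactness there is $T_0$ such that, over $\Lambda$, always $|\xi(t)|\geq2|\xi|$ for some
$|t|\leq T_0$. Iterating, $|\xi(t)|\geq2^k|\xi|$ for some $|t|\leq kT_0$. Since
$|\dot\xi|\leq C|\xi|$, for $T=kT_0+1$ and $k$ large we get
$\int_{-T}^T|\xi(t)|^2dt\geq c4^k|\xi|^2\geq(2T+2)|\xi|^2$. Set
\[
G=\int_0^T\!\!\int_0^t\big(|\xi(\tau)|^2-|\xi(-\tau)|^2\big)\,d\tau\,dt,\qquad\text{so that}\qquad
\Hf G=\int_{-T}^T\big(|\xi(t)|^2-|\xi|^2\big)\,dt .
\]
Then $\Hf G\geq|\xi|^2$ over a neighbourhood of $\Lambda$. At a minimum $|\xi(t)|$ increases, so
$G>0$ there. Finally take $\chi=\chi_0\circ\varphi_{T_1}^{-1}$ with $T_1$ large, where $\chi_0$ is
smooth, radial, non-increasing, equal to $1$ for $|x|\leq2R$ and positive exactly for $|x|<3R$.
\end{proof}

We take the $B_i$ so small that $B_i\subset\Theta$ and $G>0$ over $B_i$. Every trajectory enters
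$\Theta$, and from then on $G$ increases strictly. Hence
\[
\Sigma=\{(x,\xi):\ \xi\neq0,\ G(\Phi_t(x,\xi))<0\text{ for all large }t\}
\]
is closed, conic, invariant under $\Phi_t$ and symmetric under $\xi\mapsto-\xi$. Its complement
consists of the points whose orbits reach $\{x\in\Theta,\ G>0\}$. Over $\overline\Theta$ we have
$\Sigma\subset\{G<0\}$, and $\Sigma$ has no points over the wells. One should think of $\Sigma$ as
the set of directions normal to the boundaries of the wells.

Put $\hat G=G/|\xi|^2$. Over $\overline\Theta$ we have $\Hf\hat G\geq1-C|\hat G|$. So for all small
$\epsilon>0$ we have $\Hf\hat G>0$ where $|\hat G|\leq2\epsilon$. Let $\phi$ be smooth and
non-decreasing, zero on $(-\infty,\epsilon]$, positive on $(\epsilon,\infty)$ and constant on
$[2\epsilon,\infty)$. The functions $w_\pm=\chi\,\phi(\pm\hat G)\,|G|$ are smooth and homogeneous of
degree $2$ in $\xi$, and
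\begin{equation}
\label{eq:w}
\Hf w_+\geq cw_+\quad\text{everywhere},\qquad \Hf w_-\leq-cw_-\quad\text{where }\chi=1 .
\end{equation}

\subsection{An energy estimate}

We use the classical pseudodifferential calculus \cite[Section 18.1]{Hor}. A \emph{cutoff} is a
classical operator $K$ of order $0$ with compactly supported kernel. We write $\WF(K)$ for its
microsupport and $\Ell(K)$ for the set where its principal symbol does not vanish. Two standard
facts are needed; see \cite[Theorem 18.1.14]{Hor} and \cite[Appendix E]{DZ19}. They hold for all
$r$ and $r_0$.
\begin{itemize}
\item \emph{Elliptic estimate.} If $\WF(K)\subset\bigcup_j\Ell(K_j)$, a finite union, then
$\|Ku\|_r\leq C\sum_j\|K_ju\|_r+C\|u\|_{-r_0}$.
\item \emph{Sharp G\aa rding inequality.} If $Y$ has order $2r$, a compactly supported kernel and a
non-negative principal symbol, and $\WF(Y)\subset\Ell(K)$, then
$\mathrm{Re}(Yu,u)\geq-C\|Ku\|_{r-1/2}^2-C\|u\|_{-r_0}^2$.
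\end{itemize}

Let $O\subset\R^d$ be open, let $V$ be a smooth vector field and $V_0$ a smooth real function on
$O$, and let $\mathcal G\subset O\times(\R^d\setminus\{0\})$ be open and conic. In this subsection
$\Phi^V_t$ is the lifted flow of $V$, $\Hf_V$ is its generator, and a \emph{segment} is a piece of a
forward orbit of $\Phi^V$ that lies in $\mathcal G$. All cutoffs here have kernels in $O\times O$
and microsupport in $\mathcal G$. A \emph{symbol of degree $r$} is a smooth function $w\geq0$,
homogeneous of degree $r$ in $\xi\neq0$, whose support meets $\{|\xi|=1\}$ in a compact subset of
$\mathcal G$.

Consider a family of solutions $(u_t)_{t\geq0}$ of
\begin{equation}
\label{eq:pde}
\partial_tu+V\cdot\nabla u+V_0u=a(t)Ju\qquad\text{in }O .
\end{equation}
The function $a$, $0\leq a\leq\bar a$, may vary within the family. We assume the following.
\begin{itemize}
\item[(H1)] For some integer $r_0$, the norms $\|u_t\|_{-r_0}$ are bounded uniformly in $t$ and $u$.
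\item[(H2)] For each $u$, $K$ and $r$, the norm $\|Ku_t\|_r$ is locally bounded in $t\in[0,\infty)$.
\item[(H3)] A weight is given. Either $\vartheta(t)=\min(A(t),1)$; or $\vartheta\equiv1$, and then
$\|Ku_0\|_r$ is bounded over the family for each $K$ and $r$.
\end{itemize}
Fix $0<\delta\leq\min(1/2,1-\alpha/2)$ with $1/\delta$ an integer. For $r\geq-r_0$ and a finite
horizon $t_1$ put
\[
k_r=(\alpha^{-1}+\delta^{-1})(r+r_0),\qquad [K]_r=\sup_{t\leq t_1}\vartheta(t)^{k_r}\|Ku_t\|_r .
\]
Constants will not depend on $u$ or $t_1$. As $k_r$ is affine in $r$, interpolation and (H1) give
\begin{equation}
\label{eq:int}
[K]_{r'}\leq\epsilon[K]_r+C_\epsilon,\qquad -r_0\leq r'<r,\quad\epsilon>0 .
\end{equation}
Let $\Reg$ be the union of the sets $\Ell(K)$ over all $K$ such that $[K]_r\leq C_r$ for every $r$.

\begin{lemma}
\label{l:reg}
(i) A segment that starts in $\Reg$ ends in $\Reg$.

(ii) Let $w_1$ be a symbol of degree $2$ with $\Hf_Vw_1\leq-cw_1$ outside a closed conic subset of
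$\Reg$. Suppose that every point of $\operatorname{supp}w_1\setminus\Reg$ is the end of a segment
that starts in $\{w_1>0\}$. Then $\{w_1>0\}\subset\Reg$.
\end{lemma}

\begin{proof}
1.\ Let $w$ be a symbol of degree $r\geq-r_0+\delta$. Let $W$ have principal symbol $w$, a compactly
supported kernel in $O\times O$, and $\WF(W)\subset\operatorname{supp}w$. Let
$2M\geq1+|\operatorname{div}V-2V_0|$ on $\operatorname{supp}w$. Suppose that $\Hf_Vw\leq-Mw$ outside
a closed conic subset of $\Ell(K_1)$, and that $\operatorname{supp}w\subset\Ell(K_2)$. We claim that
\begin{equation}
\label{eq:en}
\sup_{t\leq t_1}\vartheta^{k_r}\|Wu_t\|_0\leq C\big([K_1]_r+[K_2]_{r-\delta}+1\big).
\end{equation}

By (H2) we may differentiate $\|Wu_t\|_0^2$. The terms with $V$ and $V_0$ contribute $(Yu,u)$, where
$Y$ has order $2r$ and principal symbol $2w\Hf_Vw+(\operatorname{div}V-2V_0)w^2$. This symbol is at
most $-w^2+C|\xi|^{2r}\chi_1^2$ for a symbol $\chi_1$ of degree $0$ supported in
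$\Ell(K_1)\cap\Ell(K_2)$. The sharp G\aa rding inequality and the elliptic estimate give
\[
(Yu,u)\leq-\|Wu\|_0^2+C\big(\|K_1u\|_r^2+\|K_2u\|_{r-\delta}^2+1\big).
\]

Next, $J+c_\alpha\la D\ra^\alpha$ is the sum of an operator of order $\alpha-2$ and a bounded,
compactly supported Fourier multiplier. The operator $W^*[W,\la D\ra^\alpha]$ has order
$2r+\alpha-1$ and a purely imaginary principal symbol. So its self-adjoint part has order
$2r+\alpha-2\leq2(r-\delta)$. Therefore the noise contributes
\[
2a\,\mathrm{Re}(WJu,Wu)\leq-2c_\alpha a\|Wu\|_{\alpha/2}^2+C\big(\|K_2u\|_{r-\delta}^2+1\big).
\]

Finally, $0\leq\vartheta'\leq a$. Splitting the frequencies at
$c_\alpha\la\xi\ra^\alpha=k_r/\vartheta$ gives
\[
k_r\vartheta^{-1}\|Wu\|_0^2\leq c_\alpha\|Wu\|_{\alpha/2}^2
+C\vartheta^{-1-2(r+r_0)/\alpha}\|Wu\|_{-r-r_0}^2 .
\]
The last norm is bounded by (H1), and $2k_r\geq1+2(r+r_0)/\alpha$. Hence
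$\mathcal N=\vartheta^{2k_r}\|Wu\|_0^2$ satisfies
$\mathcal N'\leq-\mathcal N+C([K_1]_r^2+[K_2]_{r-\delta}^2+1)$ on $[0,t_1]$. By (H3),
$\mathcal N(0)\leq C$. This proves \eqref{eq:en}.

2.\ Given $K_1$, let $\mathcal G(K_1)$ be the open set of the ends of segments that start in
$\Ell(K_1)$. We show by induction on $r\in\{-r_0,-r_0+\delta,\dots\}$ that
\begin{equation}
\label{eq:prop}
[K]_r\leq C([K_1]_r+1)\qquad\text{whenever }\WF(K)\subset\mathcal G(K_1).
\end{equation}
For $r=-r_0$ this is (H1). A point of $\mathcal G(K_1)$ is the end of such a segment of some
duration $\tau>0$. Take a symbol $w_0$ of degree $r$, positive at this point and supported in a small
conic neighbourhood of it, and put
\[
w=\int_0^\tau e^{Mt}\,w_0\circ\Phi^V_t\,dt,\qquad\text{so that}\qquad
\Hf_Vw+Mw=e^{M\tau}w_0\circ\Phi_\tau^V-w_0 .
\]
The support of $w$ does not depend on $M$ and lies in $\mathcal G(K_1)$. That of
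$w_0\circ\Phi^V_\tau$ lies in $\Ell(K_1)$. Apply \eqref{eq:en} with
$\WF(K_2)\subset\mathcal G(K_1)$. By the induction hypothesis and \eqref{eq:int}, the right-hand
side is at most $C([K_1]_r+1)$. Finitely many of the sets $\{w>0\}$ cover $\WF(K)$, so the elliptic
estimate gives \eqref{eq:prop}. Together with \eqref{eq:int} this proves (i).

3.\ For (ii) take $w=w_1^j$ and $r=2j$, with any integer $j\geq M/c$. Choose $K_0$ with
$\WF(K_0)\subset\Reg$ and a non-negative principal symbol, elliptic on two closed subsets of
$\operatorname{supp}w_1\cap\Reg$. The first is the exceptional set in the hypothesis, intersected
with $\operatorname{supp}w_1$. The second consists of the points of $\operatorname{supp}w_1$ that are
not reached from $\{w_1>0\}$.

Put $K_1=K_0+\chi_2\la D\ra^{-r}W$, where $\chi_2\in C_c^\infty(O)$ equals $1$ near the projection
of $\operatorname{supp}w$. Then $\operatorname{supp}w\subset\mathcal G(K_1)$. So we can choose $K_2$
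elliptic on $\operatorname{supp}w$ with $\WF(K_2)\subset\mathcal G(K_1)$. Let $X$ be the left-hand
side of \eqref{eq:en}; it is finite by (H2). We apply \eqref{eq:en} with $K_0$ in place of $K_1$,
then \eqref{eq:int}, then \eqref{eq:prop}:
\[
X\leq C([K_2]_{r-\delta}+1)\leq C\epsilon[K_2]_r+C_\epsilon\leq C\epsilon X+C_\epsilon .
\]
A small $\epsilon$ gives $X\leq C$. As $j$ is arbitrarily large, (ii) follows.
\end{proof}

\subsection{Regularity across the boundaries of the wells}

Let $p_t$ be the law of $Z(t)$ under $\Pb_{0,z}$. From now on we are in one of two situations:
\begin{itemize}
\item[(S1)] $z\in\bigcup_iB_i$ and $t_0=0$;
\item[(S2)] $z\in\R^d$ is arbitrary and $t_0$ is such that $A(t_0)>0$.
\end{itemize}
In (S1), the constants in the rest of this section and in Section~\ref{s:tr} do not depend on $z$,
and depend on the schedule only through $\bar a$.

\begin{proposition}
\label{p:law}
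There is an open conic neighbourhood $\mathcal R$ of $\Sigma$ such that
\begin{equation}
\label{eq:law}
\sup_{t\geq t_0}\|Kp_t\|_r\leq C_{K,r}\qquad\text{for all $r$, whenever }\WF(K)\subset\mathcal R .
\end{equation}
The same holds for $(\psi_t)_{t\geq0}$, $\psi\in C_c^\infty$. In case (B), with
$R'=\max(R,|z|+1)$, we also have for every multi-index $\kk$
\begin{equation}
\label{eq:tail}
|\partial^\kk p_t(x)|\leq C_\kk|x|^{-d-\alpha-|\kk|},\qquad |x|>2R',\quad t\geq0 .
\end{equation}
\end{proposition}

\begin{proof}
1.\ We prove \eqref{eq:tail} for any initial law in $\{|x|\leq R'\}$. The density $h_\tau$ of
$L(\tau)$ satisfies $|\partial^\kk h_\tau(x)|\leq C_\kk\tau|x|^{-d-\alpha-|\kk|}$. For $\kk=0$ see
\cite{BG60}. The general case follows since $\nabla h_\tau(x)$ is a constant multiple of $x$ times
the stable density in dimension $d+2$ at distance $|x|$ from the origin \cite{BJ07}. We put $h_0=0$
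away from the origin.

Write $b(x)=-\omega x+b_0(x)$, with $b_0=0$ for $|x|\geq R$, and put
$\tau(u)=\int_u^te^{-\alpha\omega(t-u')}a(u')\,du'\leq\bar a/(\alpha\omega)$. For $f\in C_c^\infty$
the function $(u,y)\mapsto\E f(e^{-\omega(t-u)}y+L(\tau(u)))$ is annihilated by
$\partial_u-\omega y\cdot\nabla+aJ$. It\^o's formula therefore gives, for $|x|>2R'$,
\begin{align*}
p_t(x)={}&\E\,h_{\tau(0)}\big(x-e^{-\omega t}Z(0)\big)\\
&-\int_0^te^{-\omega(t-u)}\,\E\Big[b_0(Z(u))\cdot\nabla h_{\tau(u)}
\big(x-e^{-\omega(t-u)}Z(u)\big)\Big]\,du .
\end{align*}
Only arguments of modulus at least $|x|/2$ contribute, and \eqref{eq:tail} follows.

2.\ Replace $\delta_z$ by smooth probability densities that converge to it, supported in
$\{|x|\leq R'\}$, and in $B_i$ in situation (S1). In case (A), also modify $b$ outside larger and
larger intervals so that all its derivatives are bounded. The resulting laws $u_t$ converge weakly
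to $p_t$, so it suffices to prove \eqref{eq:law} uniformly over this family.

The laws $u_t$ solve \eqref{eq:pde} with $V=b$ and $V_0=\operatorname{div}b$ wherever $b$ is
unchanged. They satisfy (H1) with $r_0=d$. Since the noise is additive, the map $Z(0)\mapsto Z(t)$ is
a diffeomorphism. Its derivatives and those of its inverse have deterministic bounds, locally
uniformly in $t$. This gives (H2). We take $\mathcal G=O\times(\R^d\setminus\{0\})$, with $O$
disjoint from the $B_i$ and specified below. Then (H3) holds with $\vartheta\equiv1$ in (S1), and
with $\vartheta=\min(A,1)$ in (S2). The single solution $\psi_t$ satisfies the same hypotheses with
$a=0$ and $\vartheta\equiv1$, and it vanishes outside a fixed ball. It remains to show that
$\Sigma\subset\Reg$.

3.\ In case (A), $\Sigma$ lies over the local maxima. Let $O$ be a union of small intervals around
them on which $b'\geq c$. Let $w_1=\chi_1(x)\xi^2$, where the bump function $\chi_1$ is positive
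exactly on smaller open intervals around the maxima and $b\chi_1'\leq0$. Then
$\Hf w_1=(b\chi_1'-2b'\chi_1)\xi^2\leq-2cw_1$. The flow reaches the ends of these intervals from
inside, so Lemma~\ref{l:reg}(ii) applies.

4.\ In case (B), let $O=\R^d\setminus\bigcup_iB_i$, a backward invariant set. By step 1, $\Reg$
contains all points with $|x|$ large. By Lemma~\ref{l:reg}(i) it contains all points over
$O\setminus\Lambda$. Take $w_1=w_-$, whose support lies over $O$. By \eqref{eq:w}, the differential
inequality holds outside a closed subset of $\Reg$. At a point of $\operatorname{supp}w_-$ over
$\Lambda$, either $w_->0$ or $\hat G=-\epsilon$. In the latter case $w_->0$ slightly earlier on the
orbit, because $\Hf\hat G>0$. So Lemma~\ref{l:reg}(ii) gives $\{w_->0\}\subset\Reg$. Since
$\epsilon$ is arbitrarily small, $\Reg$ contains $\{G<0\}$ over $\Lambda$, and hence all of $\Sigma$.
\end{proof}

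\section{Transitions between the wells}
\label{s:tr}

\subsection{Generalised observables}

We call a set $\mathcal B$ of distributions on $\R^d$ \emph{admissible} if it has two properties.
\begin{itemize}
\item[(X1)] $\mathcal B$ is bounded in $\mathcal D'$, and $\sup_{g\in\mathcal B}\|Kg\|_r<\infty$ for
all $r$ and all cutoffs with $\WF(K)\cap\Sigma=\emptyset$.
\item[(X2)] In case (A), $\sup_{g\in\mathcal B}\sup_{|x|\geq R}|g^{(k)}(x)|<\infty$ for all
$k\geq0$. In case (B), there are $N$ and $C$ such that for all $g\in\mathcal B$ and
$\psi\in C_c^\infty$,
\[
|\la g,\psi\ra|\leq C|\psi|_N,\qquad
|\psi|_N=\sum_{|\kk|\leq N}\int\la x\ra^{|\kk|+\alpha/2}|\partial^\kk\psi|\,dx .
\]
\end{itemize}
Let $\mathcal X$ be the union of all admissible sets. It is a vector space containing $C_b^\infty$.
Its elements are smooth in the wells, so $\mathbf g$, $\pi(g)$ and $\Pi g$ are defined, and
$\mathbf g$ is bounded on admissible sets. In case (B), $g$ extends by continuity to smooth $\psi$
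with $|\psi|_N<\infty$.

The following splitting will be used twice. Given $\chi_*\in C_c^\infty$ and an open conic
neighbourhood $\mathcal R$ of $\Sigma$, there are cutoffs with
\begin{equation}
\label{eq:split}
K+K'=\chi_*,\qquad\WF(K)\subset\mathcal R,\qquad\WF(K')\cap\Sigma=\emptyset .
\end{equation}
As $\Sigma$ has no points over the wells, we may assume that the kernel $K(x,y)$ vanishes for $y$
near the minima. As $\Sigma$ is symmetric, (X1) applies to the transpose $K'^T$.

\begin{lemma}
\label{l:X}
We have $\I_j\in\mathcal X$. There is $\mu>0$ such that for every admissible $\mathcal B$:

(i) $J\mathcal B$ is admissible;

(ii) $\{e^{\mu\tau}S_\tau g:\ g\in\mathcal B,\ \tau\geq0\}$ is admissible.
\end{lemma}

\begin{proof}
(i) We define $\la Jg,\psi\ra=\la g,J\psi\ra$. In case (A), $g$ is the sum of a function in
$C_b^\infty$ and a distribution supported in a fixed compact subset of $(-R,R)$. For each part, (X2)
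follows from the formula for $J$.

In case (B), we need $|J\psi|_N\leq C|\psi|_{N+2}$. For $\psi$ supported in $\{|x|\leq4\}$ this holds
because $J$ maps $W^{N+2,1}$ to $W^{N,1}$, and
$|\partial^\kk J\psi(x)|\leq C|x|^{-d-\alpha-|\kk|}\|\psi\|_{L^1}$ for $|x|\geq8$. Now let
$\psi=\rho^{-d}\tilde\psi(\cdot/\rho)$, with $\rho\geq1$ and $\tilde\psi$ supported in
$\{1\leq|x|\leq4\}$. By scaling, $|J\psi|_N\leq\rho^{-\alpha/2}|J\tilde\psi|_N$ and
$|\tilde\psi|_{N+2}\leq C|\psi|_{N+2}$. The general case follows by a dyadic partition of unity,
since the norms of the pieces of $\psi$ sum to at most $C|\psi|_{N+2}$.

For (X1) write $g=\chi_*g+(1-\chi_*)g$, with $\chi_*=1$ on a large ball. On the first part $J$ acts
as a pseudodifferential operator plus a smoothing one. Inside the ball, $J$ applied to the second
part is the function $x\mapsto\la g,(1-\chi_*)|x-\cdot|^{-d-\alpha}\ra$. By (X2) it is smooth,
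uniformly in $g$.

(ii) 1.\ Fix $\psi\in C_c^\infty$. Take \eqref{eq:split} with the set $\mathcal R$ that
Proposition~\ref{p:law} gives for $\psi$, and with $\chi_*=1$ near the minima and on the supports of
all $\psi_\tau$. Then
\[
\la P_\tau g,\psi\ra=\la g,K\psi_\tau\ra+\la K'^Tg,\psi_\tau\ra .
\]
We have $K\psi_\infty=0$. So $K\psi_\tau$ is $\Oh(e^{-c_0\tau})$ in $H^{-d-1}$ by Lemma~\ref{l:vol},
and it is bounded in every $H^r$. By interpolation it is $\Oh(e^{-c_0\tau/2})$ in every $H^r$. The
functions $K'^Tg$ are bounded in $H^{d+1}$ and equal $g$ near the minima. So the second term is
$\la\Pi g,\psi\ra+\Oh(e^{-c_0\tau})$. Thus $\{e^{c_0\tau/2}S_\tau g\}$ is bounded in $\mathcal D'$.
By the Banach--Steinhaus theorem it is bounded in some $H^{-r_0}$ on each ball.

2.\ Let $O\supset\overline\Theta$ be any large open ball centred at the origin, and let $\mathcal G$
be the complement of $\Sigma$ over $O$. The distributions $u_\tau=P_\tau g$, $g\in\mathcal B$, cut
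off outside $O$, solve \eqref{eq:pde} with $V=-b$, $V_0=0$ and $a=0$. Step 1 gives (H1). The
invariance of $\Sigma$ and the transformation of wave front sets under diffeomorphisms give (H2).
Property (X1) gives (H3) with $\vartheta\equiv1$.

Here $\Hf_V=-\Hf$, so $\Hf_Vw_+\leq-cw_+$ by \eqref{eq:w}. Each point of $\operatorname{supp}w_+$ is
moved into $\{w_+>0\}$ by $\Phi_t=\Phi^V_{-t}$ for small $t>0$. Lemma~\ref{l:reg}(ii), with
$\epsilon\to0$, gives $\{x\in\Theta,\ G>0\}\subset\Reg$. Lemma~\ref{l:reg}(i) then gives
$\Reg=\mathcal G$. So $\{P_\tau g\}$ satisfies (X1). The same is true of the limits $\Pi g$, and in
particular $\I_j\in\mathcal X$. Interpolation with step 1 gives (X1) for $\{e^{\mu\tau}S_\tau g\}$
if $\mu\leq c_0/4$.

3.\ We check (X2) in case (A), say for $x\geq R$. There $S_\tau g(x)=g(\varphi_\tau x)-g(m_n)$, and
the derivatives of $g$ are bounded on $[m_n,\infty)$. The functions
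$h_k=\partial_x^k\varphi_\tau(x)$, $k\geq1$, satisfy
\[
\dot h_k=-U''h_k-\sum_{j=2}^kU^{(j+1)}\,b_{kj}(h_1,\dots,h_{k-1}),
\]
with homogeneous polynomials $b_{kj}$ of degree $j$. While $\varphi_\tau x\geq R$, induction on $k$
and (A) give $\frac d{d\tau}|h_k|\leq U''\cdot(C-|h_k|)$, so $h_k$ is bounded. The trajectory reaches
$R$ within the time $\int_R^\infty dx/U'<\infty$. Afterwards it follows one fixed orbit, along which
$U''\to U''(m_n)$. A second induction shows that $\varphi_\tau x-m_n$ and all $h_k$ are then
$\Oh(e^{-\mu\tau})$, uniformly in $x$, if $\mu<U''(m_n)$. This gives (X2).

4.\ In case (B), step 1 gives $|\la S_\tau g,\psi\ra|\leq Ce^{-\mu\tau}|\psi|_N$ for $\psi$ supported
in $\{|x|\leq4R\}$, if $N$ is large. Let $\psi$ be supported in $\{\rho R\leq|x|\leq4\rho R\}$,
$\rho\geq1$, and put $\tau'=\min(\tau,\omega^{-1}\ln\rho)$. Up to time $\tau'$ the flow acts on this
shell as a dilation, so
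\[
\la S_\tau g,\psi\ra=\la S_{\tau-\tau'}g,\psi_{\tau'}\ra,\qquad
|\psi_{\tau'}|_N\leq Ce^{-\alpha\omega\tau'/2}|\psi|_N .
\]
If $\tau'=\tau$, we use (X2) for $g-\Pi g$. Otherwise $\psi_{\tau'}$ is supported in
$\{|x|\leq4R\}$. In both cases $|\la S_\tau g,\psi\ra|\leq Ce^{-\mu\tau}|\psi|_N$ if
$\mu\leq\alpha\omega/2$. A dyadic partition of unity finishes the proof.
\end{proof}

\subsection{Mean values}

\begin{proposition}
\label{p:mean}
There are linear functionals $g\mapsto\la g\ra_t$ on $\mathcal X$, $t\geq t_0$, bounded on admissible
sets uniformly in $t$, such that $\la f\ra_t=\E_{0,z}f(Z(t))$ for every observable $f$. For all
$g\in\mathcal X$,
\begin{equation}
\label{eq:duh}
\la g\ra_t=\la P_{t-t_0}g\ra_{t_0}+\int_{t_0}^ta(u)\la JP_{t-u}g\ra_u\,du .
\end{equation}
\end{proposition}

\begin{proof}
Take \eqref{eq:split} with $\mathcal R$ from \eqref{eq:law} and $\chi_*=1$ on a large ball, and put
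\[
\la g\ra_t=\la g,Kp_t\ra+\la K'^Tg,p_t\ra+\la g,(1-\chi_*)p_t\ra .
\]
The first term is bounded by \eqref{eq:law} and the second by (X1). The third is bounded by (X2),
together with \eqref{eq:tail} in case (B). For $g\in C_b^\infty$ the sum is $\E_{0,z}g(Z(t))$.

Say that $g_k\to g$ \emph{admissibly} if $\{g_k\}$ is admissible and $g_k\to g$ in $\mathcal D'$.
Each of the three terms is continuous for this convergence. For the second, $K'^Tg_k$ converges
uniformly. For the third, use dominated convergence in case (A), and approximate $(1-\chi_*)p_t$ by
test functions in the norm $|\cdot|_N$ in case (B). The operators $P_\tau$ and $J$ preserve
admissible convergence, by duality and Lemma~\ref{l:X}.

For $g\in C_c^\infty$, \eqref{eq:duh} is It\^o's formula for $(P_{t-u}g)(Z(u))$. By dominated
convergence it passes to admissible limits. Every $g\in\mathcal X$ is the admissible limit of
$\chi_*(\cdot/k)g$. A compactly supported $g\in\mathcal X$ is the admissible limit of its
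mollifications \cite[Theorem 8.2.3]{Hor}. So \eqref{eq:duh} holds on $\mathcal X$.

For $g=\I_j$ these approximations converge boundedly at every point of the wells. It remains to see
that $Z(t)$ lies in a well almost surely. If $A(t)=0$, we are in (S1) and $Z(t)\in B_i$. If $A(t)>0$,
then $p_t$ is absolutely continuous. Indeed, consider the first jump of $L$ of size greater than
$\epsilon$ at a time $u\leq t$ with $\sigma(u)>0$. It exists with a probability that tends to $1$ as
$\epsilon\to0$. Given its time and the rest of the noise, this jump has a density, and $Z(t)$ is its
image under a local diffeomorphism.
\end{proof}

\subsection{Transition probabilities}

Let $y(t)$ be the row vector with entries $y_j(t)=\Pb_{0,z}(Z(t)\in\Omega_j)$, and put
\[
\varrho(t)=e^{-\mu t}+\int_0^te^{-\mu(t-u)}a(u)\,du .
\]
Apply \eqref{eq:duh} to $g-\Pi g$, noting that $P_\tau(g-\Pi g)=S_\tau g$. By Lemma~\ref{l:X},
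uniformly on admissible sets,
\begin{equation}
\label{eq:fast}
\la g\ra_t-y(t)\mathbf g=\int_0^{t-t_0}a(t-\tau)\la JS_\tau g\ra_{t-\tau}\,d\tau+\Oh(e^{-\mu t})
=\Oh(\varrho(t)).
\end{equation}
Now apply \eqref{eq:duh} to $\I_j=P_\tau\I_j$. This gives $y_j'=a\la J\I_j\ra_t$ almost everywhere,
that is,
\begin{equation}
\label{eq:slow}
y'=a\,(yQ+F),\qquad F_j(t)=\la J\I_j-\Pi J\I_j\ra_t=\Oh(\varrho(t)).
\end{equation}
Since $J1=0$, we have $F(t)\in\R_0^n$. On $\R_0^n$ the norm of $e^{\tau Q}$ is
$\Oh(e^{-\gamma'\tau})$ for each $0<\gamma'<\gamma$. So any solution of $x'=a(xQ+F)$ with values in
$\R_0^n$ satisfies
\begin{equation}
\label{eq:voc}
|x(t)|\leq Ce^{-\gamma'(A(t)-A(t_0))}|x(t_0)|
+C\int_{t_0}^te^{-\gamma'(A(t)-A(u))}a(u)|F(u)|\,du .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:T}]
We are in (S1) with $\bar a=1$. Apply \eqref{eq:voc} to $x(t)=y(t)-y(0)e^{A(t)Q}$, for which
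$x(0)=0$. Since $a\leq\varepsilon^\alpha$ and $\varrho(u)\leq e^{-\mu u}+\varepsilon^\alpha/\mu$, the
integral is at most $C\varepsilon^\alpha$.
\end{proof}

\section{Convergence in the slow cooling regime}

\begin{proof}[Proof of Theorem~\ref{th:slow}]
We are in (S2) with $t_0=1$. Put $T=\lambda+t$, so that $a=T^{-\beta}$. We prove by induction on
$N=0,\beta,2\beta,\dots$ that, uniformly on admissible sets,
\begin{equation}
\label{eq:ind}
\la g\ra_t=\sum_{\eta\in\mathcal E\cup\{0\},\ \eta<N}c_\eta(g)T^{-\eta}+\Oh(T^{-N}).
\end{equation}
The functionals $c_\eta$ are to be linear, bounded on admissible sets and independent of $\lambda$
and $z$, with $c_\eta=\pi$ for $\eta=0$. For $N=0$ this is Proposition~\ref{p:mean}. Assume
\eqref{eq:ind} for some $N$.

1.\ In \eqref{eq:fast} the range $\tau>t/2$ contributes an exponentially small amount. For
$\tau\leq t/2$ we use \eqref{eq:ind} on the admissible set $\{e^{\mu\tau}JS_\tau g\}$, and expand
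$(T-\tau)^{-\beta-\eta}$ by Taylor's formula. This gives
\begin{equation}
\label{eq:rec}
\la g\ra_t-y(t)\mathbf g=\sum_{\eta+j<N}\binom{-\beta-\eta}{j}T^{-\beta-\eta-j}
\int_0^\infty(-\tau)^jc_\eta(JS_\tau g)\,d\tau+\Oh(T^{-N-\beta}),
\end{equation}
where $\eta\in\mathcal E\cup\{0\}$ and $j\geq0$ is an integer. The integrands decay exponentially.
They are measurable, because \eqref{eq:ind} obtains them by successive limits from the continuous
functions $\tau\mapsto\la JS_\tau g\ra_t$. All the exponents $\beta+\eta+j$ lie in $\mathcal E$,
since $1=\beta+(1-\beta)$.

2.\ Taking $g=J\I_1,\dots,J\I_n$ in \eqref{eq:rec} gives $F=\tilde F+\Oh(T^{-N-\beta})$. Here
$\tilde F$ is a finite sum of powers $T^{-\eta}$, $\eta\in\mathcal E$, with coefficients in $\R_0^n$
that do not depend on $\lambda$ or $z$. The operator $\mathsf D=T^\beta\,d/dT$ maps $T^{-\eta}$ to
$-\eta T^{-\eta-(1-\beta)}$. Put
\begin{equation}
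\label{eq:rec2}
\tilde x=-\sum_{l=0}^{l_0}(\mathsf D^l\tilde F)\,Q^{-l-1}.
\end{equation}
The sum telescopes, and $\mathsf D\tilde x-\tilde xQ=\tilde F+\Oh(T^{-N-\beta})$ if $l_0$ is large.
By \eqref{eq:slow}, $x=y-\pi-\tilde x$ solves $x'=a(xQ+\Oh(T^{-N-\beta}))$ in $\R_0^n$. Use
\eqref{eq:voc}, split the integral at $t/2$, and note that $A(t)-A(t/2)\geq ct^{1-\beta}$. We get
$y=\pi+\tilde x+\Oh(T^{-N-\beta})$. Inserting this into \eqref{eq:rec} proves \eqref{eq:ind} for
$N+\beta$.

3.\ The coefficient of $T^{-\beta}$ in \eqref{eq:rec} is $\Gamma(g)$. Hence it is $v$ in $\tilde F$,
and $-vQ^{-1}$ in \eqref{eq:rec2}. This is \eqref{eq:c1}. If $f\in C_b^\infty$ is non-negative,
vanishes at the minima and is not identically zero, then
\[
c_\beta(f)=\sum_i\pi_i\int_0^\infty\!\!\int\frac{f(\varphi_\tau x)}{|x-m_i|^{d+\alpha}}\,dx\,d\tau>0 .
\qedhere
\]
\end{proof}

\section{Critical, fast and arbitrary cooling}
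\label{s:crit}

\subsection{Two lower bounds}

A warm particle is often away from the minima, and a cold one remembers where it started. The next
two lemmas quantify this.

\begin{lemma}
\label{l:warm}
Let $f_0\in C_b^\infty$ be non-negative, equal to $1$ near infinity and zero exactly at the minima.
Then $\E_{0,z}f_0(Z(t+1))\geq c\int_t^{t+1}a(u)\,du$ for all $z$ and $t\geq0$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ the function $P_\tau f_0$ is non-negative and vanishes exactly at the minima.
Hence $JP_\tau f_0(m_i)>0$. By continuity, $JP_\tau f_0\geq c$ on a neighbourhood of the minima that
does not depend on $\tau$. Outside it, $P_\tau f_0$ is bounded away from zero and $JP_\tau f_0$ is
bounded. So $JP_\tau f_0\geq c-CP_\tau f_0$ everywhere. By It\^o's formula,
$m(u)=\E_{0,z}(P_{t+1-u}f_0)(Z(u))\geq0$ satisfies $m'\geq a(c-Cm)$ on $[t,t+1]$. Thus
$m(t+1)\geq\frac cC\big(1-\exp(-C\int_t^{t+1}a)\big)$, and $a$ is bounded.
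\end{proof}

Choose an eigenvalue $\zeta$ of $Q$ with $\mathrm{Re}\,\zeta=-\gamma$, a column vector $\mathbf h$
with $Q\mathbf h=\zeta\mathbf h$, and an index $i$, normalised so that $h_i=1$. Note that
$\pi\mathbf h=0$.

\begin{lemma}
\label{l:cold}
For $0<\eta<1$ there is $\lambda_0=\lambda_0(\eta,\bar a)\geq1$ with the following property. If
$\lambda\geq\lambda_0$ and $\gamma\int_k^{k+1}a\leq\eta/(\lambda+k)$ for all integers $k\geq0$, then
under $\Pb_{0,m_i}$ we have $|y(t)-\pi|\geq c\,(1+t/\lambda)^{-\eta}$ for all $t\geq0$.
\end{lemma}

\begin{proof}
The hypothesis gives $e^{\gamma A(t)}\leq C(1+t/\lambda)^\eta$ and
$\varrho(t)\leq e^{-\mu t}+C/(\lambda+t)$. We are in (S1). Multiplying \eqref{eq:slow} by
$\mathbf h$ and integrating, we obtain
\begin{align*}
\big|e^{-\zeta A(t)}(y(t)-\pi)\mathbf h-1\big|&\leq C\int_0^\infty a\,\varrho\,e^{\gamma A}\,du\\
&\leq C\sum_{k\geq0}\frac{(1+k/\lambda)^\eta}{\lambda+k}\Big(e^{-\mu k}+\frac1{\lambda+k}\Big)
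\leq\frac C\lambda .
\end{align*}
For large $\lambda$ this yields $|(y(t)-\pi)\mathbf h|\geq\frac12e^{-\gamma A(t)}$.
\end{proof}

\subsection{Critical cooling}

\begin{proof}[Proof of Theorem~\ref{th:crit}]
Put $T=\lambda+t$ and $t_0=1$. Then $A(t)=\kappa\ln(T/\lambda)$ and $\varrho=\Oh(1/T)$. Fix
$0<\eta<\min(1,\kappa\gamma)$. By \eqref{eq:voc} with $\gamma'=\eta/\kappa$ we have
$y-\pi=\Oh(T^{-\eta})$. By \eqref{eq:fast}, $\la g\ra_t=\pi(g)+\Oh(T^{-\eta})$ uniformly on
admissible sets. This proves (i).

Inserting this estimate into \eqref{eq:fast} gives
\[
\la g\ra_t-y(t)\mathbf g=\kappa\Gamma(g)T^{-1}+\Oh(T^{-1-\eta}),\qquad
F=\kappa vT^{-1}+\Oh(T^{-1-\eta}).
\]
Hence $x=T(y-\pi)$ satisfies
\[
\frac{dx}{d\ln T}=x(1+\kappa Q)+\kappa^2v+\Oh(T^{-\eta}).
\]
If $\kappa\gamma>1$, all eigenvalues of $1+\kappa Q$ on $\R_0^n$ have negative real parts. So
$x\to-\kappa^2v(1+\kappa Q)^{-1}$, which proves (ii). Part (iii) is Lemma~\ref{l:cold} with
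$\eta=\kappa\gamma$ and $\bar a=\kappa$.
\end{proof}

\subsection{Arbitrary and fast cooling}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Starting at time $s$ amounts to using the schedule $\sigma(s+\cdot)$, which has the same bound
$\bar a$.

(i) Assume the two conditions. The first gives $\varrho(t)\to0$. The second lets us choose $t_0$ as
in (S2), and then \eqref{eq:voc} gives $y(t)\to\pi$. By \eqref{eq:fast},
$\E_{s,z}f(Z(t))\to\pi(f)$ for all $f\in C_b^\infty$. This is weak convergence.

Conversely, assume convergence under every $\Pb_{s,z}$. Since $\pi(f_0)=0$, Lemma~\ref{l:warm} gives
the first condition. Suppose that $A(\infty)<\infty$. Under $\Pb_{s,m_1}$, \eqref{eq:slow} gives
$|y'|\leq Ca$, with $C$ independent of $s$. By \eqref{eq:fast} the limiting law gives $m_1$ a mass of
at least $1-C\int_s^\infty a$. This exceeds $\pi_1$ for large $s$, a contradiction.

(ii) Suppose that the error is $o(1/t)$ for all $s$, all minima and all $f\in C_b^\infty$. By
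Lemma~\ref{l:warm}, $\int_t^{t+1}a=o(1/t)$. So for large $s$ the schedule $\sigma(s+\cdot)$ satisfies
the hypothesis of Lemma~\ref{l:cold} with $\lambda=s$ and $\eta=1/2$. Thus
$|y(t)-\pi|\geq ct^{-1/2}$ for large $t$. On the other hand $\varrho(t)=\Oh(1/t)$. Applying
\eqref{eq:fast} to smooth functions that equal $1$ at one minimum and $0$ at the others, we get
$y(t)-\pi=\Oh(1/t)$. This is a contradiction.
\end{proof}

In the fast regime, $\sigma(t)=(\lambda+t)^{-\theta}$ with $\beta=\alpha\theta>1$, we have
$A(\infty)=\lambda^{1-\beta}/(\beta-1)$, and $y(t)$ converges by \eqref{eq:slow}. For $z\in B_i$ and
$j\neq i$, Theorem~\ref{th:T} gives
\[
\lim_{t\to\infty}\Pb_{0,z}(Z(t)\in\Omega_j)=(e^{A(\infty)Q})_{ij}+\Oh(\lambda^{-\beta})
\sim\frac{q_{ij}}{\beta-1}\,\lambda^{1-\beta},\qquad\lambda\to\infty .
\]
So, under (A), the bound $\Oh(\lambda^{1-\alpha\theta})$ of \cite{Pav07} for the probability of ever
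leaving the initial well has the right order.

\section{Conclusion and discussion}

For potentials satisfying (A) or (B), the law of a slowly cooled L\'evy particle has an expansion in
two small parameters. One is the jump intensity $t^{-\alpha\theta}$. The other,
$t^{\alpha\theta-1}$, is the relative change of temperature during one stay in a well. The first
correction \eqref{eq:c1} has two sources. The term $\Gamma(f)$ accounts for particles that are still
descending after a jump. The term $-vQ^{-1}\mathbf f$ accounts for jumps made during such a descent,
which alter the transition rates.

Faster cooling improves the convergence throughout the slow regime. The best order, $1/t$, is
reached at $\theta=1/\alpha$ when $\kappa>1/\gamma$. The limit $\pi$ charges every local minimum, so
these schedules reveal the geometry of the wells and do not single out the deepest one.

The expansions are asymptotic, and we do not claim that they converge. The rates concern the
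observables of Section~2, and need not hold for functions that are merely continuous. We have not
treated superquadratic growth for $d\geq2$, or potentials that violate the transversality condition.

\begin{thebibliography}{HKS89}

\bibitem[BG60]{BG60} R.~M. Blumenthal and R.~K. Getoor. Some theorems on stable processes.
\emph{Trans. Amer. Math. Soc.}, 95:263--273, 1960.

\bibitem[BJ07]{BJ07} K.~Bogdan and T.~Jakubowski. Estimates of heat kernel of fractional Laplacian
perturbed by gradient operators. \emph{Comm. Math. Phys.}, 271:179--198, 2007.

\bibitem[BP15]{BP15} T.~Burghoff and I.~Pavlyukevich. Spectral analysis of a discrete metastable
system driven by L\'evy flights. arXiv:1501.03264.

\bibitem[CHS87]{CHS87} T.-S. Chiang, C.-R. Hwang, and S.-J. Sheu. Diffusion for global optimization
in $\R^n$. \emph{SIAM J. Control Optim.}, 25:737--753, 1987.

\bibitem[DR16]{DR16} N.~V. Dang and G.~Rivi\`ere. Spectral analysis of Morse--Smale gradient flows.
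arXiv:1605.05516.

\bibitem[DZ14]{DZ14} S.~Dyatlov and M.~Zworski. Stochastic stability of Pollicott--Ruelle
resonances. arXiv:1407.8531.

\bibitem[DZ19]{DZ19} S.~Dyatlov and M.~Zworski. \emph{Mathematical Theory of Scattering Resonances}.
American Mathematical Society, 2019.

\bibitem[FS11]{FS11} F.~Faure and J.~Sj\"ostrand. Upper bound on the density of Ruelle resonances
for Anosov flows. \emph{Comm. Math. Phys.}, 308:325--364, 2011.

\bibitem[Haj88]{Haj88} B.~Hajek. Cooling schedules for optimal annealing. \emph{Math. Oper. Res.},
13:311--329, 1988.

\bibitem[HKS89]{HKS89} R.~Holley, S.~Kusuoka, and D.~Stroock. Asymptotics of the spectral gap with
applications to the theory of simulated annealing. \emph{J. Funct. Anal.}, 83:333--347, 1989.

\bibitem[H\"or]{Hor} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators},
volumes I and III. Springer, 1983 and 1985.

\bibitem[HP14]{HP14} M.~H\"ogele and I.~Pavlyukevich. Metastability of Morse--Smale dynamical
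systems perturbed by heavy-tailed L\'evy type noise. arXiv:1405.5433.

\bibitem[IP08]{IP08} P.~Imkeller and I.~Pavlyukevich. Metastable behaviour of small noise
L\'evy-driven diffusions. \emph{ESAIM Probab. Stat.}, 12:412--437, 2008.

\bibitem[Lew80]{Lew80} J.~Lewowicz. Lyapunov functions and topological stability.
\emph{J. Differential Equations}, 38:192--209, 1980.

\bibitem[Ma\~n77]{Man77} R.~Ma\~n\'e. Quasi-Anosov diffeomorphisms and hyperbolic manifolds.
\emph{Trans. Amer. Math. Soc.}, 229:351--370, 1977.

\bibitem[Pav07]{Pav07} I.~Pavlyukevich. Cooling down L\'evy flights. arXiv:cond-mat/0701651.

\bibitem[Pav08]{Pav08} I.~Pavlyukevich. Simulated annealing for L\'evy-driven jump-diffusions.
\emph{Stochastic Process. Appl.}, 118:1071--1105, 2008.

\bibitem[QD12]{QD12} H.~Qiao and J.~Duan. Asymptotic methods for stochastic dynamical systems with
small non-Gaussian L\'evy noise. arXiv:1201.0829.

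\bibitem[SH87]{SH87} H.~Szu and R.~Hartley. Fast simulated annealing. \emph{Phys. Lett. A},
122:157--162, 1987.

\bibitem[WR23]{WR23} X.~Wang and C.-H. Rhee. Large deviations and metastability analysis for
heavy-tailed dynamical systems. arXiv:2307.03479.

\bibitem[WR25]{WR25} X.~Wang and C.-H. Rhee. Global dynamics of heavy-tailed SGDs in nonconvex loss
landscape: characterization and control. arXiv:2510.20905.

\bibitem[YZ98]{YZ98} G.~Yin and Q.~Zhang. \emph{Continuous-Time Markov Chains and Applications:
A Singular Perturbation Approach}. Springer, 1998.

\end{thebibliography}
\end{document}
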